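\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{On the generic structure of regularization paths for piecewise differentiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

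\begin{abstract}
Path-following methods for regularized problems need the critical points to form a curve. For piecewise differentiable regularization terms, Gebken, Bieker and Peitz proved a local manifold theorem under five pointwise assumptions, which exclude the kinks of the path. We prove a global theorem without these assumptions. Let the objective and the regularization term be Clarke regular and piecewise $C^s$ with $s>2+\sqrt2$. Then, after almost every linear perturbation of the objective alone, the whole set of critical pairs $(x,\lambda)$ is a one-dimensional topological manifold of locally finite length, and it is smooth on a dense open subset. No convexity, definability or constraint qualification is required. The threshold is sharp: for every $s<2+\sqrt2$, the conclusion can fail for an open set of perturbations. For analytic selection functions the path is piecewise smooth, whereas for convex $C^\infty$ selection functions its kinks can accumulate robustly.
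\end{abstract}

\section{Introduction}

Many models in statistics, imaging and constrained optimization balance an objective $f:\R^n\to\R$ against a second function $g:\R^n\to\R$ by solving
\[
\min_{x\in\R^n} f(x)+\lambda g(x),\qquad \lambda\ge0 .
\]
Common choices of $g$, such as the $\ell^1$-norm, the hinge loss or a sum of constraint violations, are pieced together from finitely many smooth \emph{selection functions}. A good value of $\lambda$ is seldom known in advance, so one traces the solutions as $\lambda$ varies. For this to work, they should form a curve that does not branch, stop or fall into infinitely many small pieces.

For convex problems, the path is known to be piecewise linear when $f$ is piecewise quadratic and $g$ is piecewise linear \cite{RZ}, and the path of the exact penalty method is studied in \cite{ZL}. The general case of a $C^2$ objective and a piecewise $C^2$ regularization term was treated by Gebken, Bieker and Peitz \cite{GBP}. Their main result (Theorem 3.13 in the arXiv version, with the discussion following it) says that the critical regularization path is the projection of a smooth manifold near every point that satisfies five assumptions, A1 to A5. These include rank conditions, strict complementarity and local constancy of the active set along the path. The result gives no information on the remaining points or on their number, and its authors suggest that the path is piecewise smooth.

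Global results are classical in parametric programming. Kojima and Hirabayashi \cite{KH} obtain a one-dimensional manifold of stationary points under the Mangasarian--Fromovitz condition and a regular value assumption, and Jongen, Jonker and Twilt \cite{JJT} classify the singularities of generic $C^3$ families. There, genericity is achieved by perturbing the constraints as well as the objective. In our setting this means perturbing the selection functions independently, which destroys the structure for which $g$ was chosen. The results in \cite{DIL,VDFPD} allow $g$ to stay fixed, but they use definability and describe a single generic problem instead of every point of a path. Functions that are merely piecewise $C^\infty$ need not even be Whitney stratifiable \cite{Tra}, and piecewise smoothness of their proximal maps is obtained in \cite{MQS} under a constraint qualification.

Here we keep $g$ fixed and replace $f$ by $f(x)-a^\top x$. Both functions may be nonsmooth and nonconvex. We only assume that they are Clarke regular and piecewise $C^s$. Our main result (Theorem \ref{thm:main}) is that for $s>2+\sqrt2$ and almost every $a$, the critical pairs $(x,\lambda)$ form a topological one-manifold at \emph{all} of their points, including those that violate A1 to A5. We also bound the Hausdorff dimension of the exceptional set of $a$. Away from the critical points of the two functions, the path in $\R^n$ is itself a manifold, and not just a projection of one. The number $2+\sqrt2$ cannot be lowered, so $C^4$ selection functions suffice and $C^3$ selection functions do not. The suggested piecewise smoothness holds generically for analytic selection functions, but fails on an open set of perturbations for $C^\infty$ ones.

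The proof uses Minty's parametrization \cite{Min} to write the path as a level set of a Lipschitz map $\R^{n+1}\to\R^n$. This alone is not enough, since level sets of such maps can branch for a set of values of positive measure \cite{ABC}. The Sard theorems for Sobolev functions in \cite{BKK} need more derivatives than our map has, and those for continuous selections in \cite{BDDR} concern critical values of the function itself. We follow Yomdin's idea \cite{Yom,YC} of approximating by semialgebraic maps on small boxes, and we compare successive scales by an interleaving argument of the kind used in persistent homology \cite{CEH}. The new ingredients are a criterion that recovers the homeomorphism type of a level set from such approximations, and an estimate showing that the proximal map is approximated much better on average than in the worst case.

Section \ref{sec:basic} collects the tools. Section \ref{sec:structure} proves the criterion, the estimate and the main theorem. Section \ref{sec:examples} contains an application and the counterexamples, and Section \ref{sec:conclusion} lists open questions.

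\section{Basic concepts}\label{sec:basic}

We write $\|\cdot\|$ for the Euclidean norm, $\bd$ for the topological boundary and $\mathcal H^d$ for Hausdorff measure. An \emph{arc} is a set homeomorphic to $[0,1]$. The empty set counts as a manifold.

\subsection{Piecewise differentiable functions}

For real $s\ge1$ put $r=\lfloor s\rfloor$. A function is $C^s$ if it is $C^r$ and, in case $s>r$, its derivatives of order $r$ are locally H\"older continuous with exponent $s-r$.

\begin{definition}
A continuous function $g:\R^n\to\R$ is $PC^s$ if there are $C^s$ functions $g_1,\dots,g_k$ on $\R^n$, called \emph{selection functions}, with $g(x)\in\{g_1(x),\dots,g_k(x)\}$ for all $x$. An index $j$ is \emph{active} at $x$ if $g(x)=g_j(x)$. The \emph{essentially active set} $I^e_g(x)$ consists of the $j$ with $x\in\cl\interior\{g=g_j\}$.
\end{definition}

Such a function is locally Lipschitz and directionally differentiable, and its Clarke subdifferential is
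\begin{equation}\label{eq:subdiff}
\partial g(x)=\conv\{\nabla g_j(x):j\in I_g^e(x)\},
\end{equation}
see \cite[Chapter 4]{Sch}. It is \emph{regular} if $g'(x;v)=\max_{\xi\in\partial g(x)}\xi^\top v$ for all $x,v$. Smooth functions, convex functions and finite maxima of smooth functions are regular, and so are their sums. For regular $f,g$ and $\lambda\ge0$ we have $\partial(f+\lambda g)=\partial f+\lambda\,\partial g$ \cite[Section 2.3]{Cla}.

\begin{lemma}\label{lem:convex}
Let $g$ be regular and $PC^2$, let $\chi\ge0$ be smooth with compact support, and let $c_0>\max_j\sup_x\|\nabla^2(\chi g_j)(x)\|$. Then $\chi g+\frac{c_0}{2}\|\cdot\|^2$ is convex.
\end{lemma}

\begin{proof}
Otherwise, restricting to a line and subtracting an affine function gives a function $\psi$ of one variable with a local maximum at some $y_0$. Its selection functions are strictly convex. Regularity and $\chi\ge0$ give $\psi'(y_0;1)+\psi'(y_0;-1)\ge0$. Both terms are nonpositive, so $\psi'(y_0)=0$. Some selection function $\psi_j$ agrees with $\psi$ along a sequence $y_m\to y_0$, $y_m\ne y_0$. Then $\psi_j(y_0)=\psi(y_0)$ and $\psi_j'(y_0)=0$. Strict convexity yields $\psi(y_m)>\psi(y_0)$, a contradiction.
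\end{proof}

\subsection{Semialgebraic geometry}

A semialgebraic set has \emph{complexity at most $K$} if it is a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$. The complexity of a map is that of its graph. Below, ``bounded'' means bounded in terms of $K$ and the ambient dimensions, and in particular independently of the coefficients.

We use the following standard facts \cite{BCR,DM}. A set defined by a fixed first-order formula from sets of bounded complexity has bounded complexity. The same holds for any union of connected components of such a set. A semialgebraic map on a box is $C^1$ off a closed null set. A semialgebraic function on an interval is, apart from finitely many points, $C^1$ and monotone on each of a bounded number of subintervals. We also need two further results.

\begin{lemma}\label{lem:cover}
A semialgebraic set in $\R^m$ of complexity at most $K$, dimension at most $m-1$ and diameter at most $R$ can be covered by $C(m,K)(1+R/\eps)^{m-1}$ balls of radius $\eps$.
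\end{lemma}

\begin{proof}
The set lies in an algebraic hypersurface of bounded degree, so this follows from \cite{Won}. See also \cite[Chapter 5]{YC}.
\end{proof}

\begin{lemma}\label{lem:hardt}
Let $Q\subseteq\R^m$ be a compact box, let $\Phi:Q\to\R^n$ be continuous, and let $E_1,\dots,E_K\subseteq Q$, all semialgebraic of complexity at most $K$. There is a semialgebraic set $\Sigma\subseteq\Phi(Q)$ of bounded complexity and dimension at most $n-1$ with the following property. For every closed ball $B$ with center $a$ and $B\cap\Sigma=\emptyset$, there is a semialgebraic homeomorphism $\Phi^{-1}(B)\to\Phi^{-1}(a)\times B$ with second component $\Phi$ that maps $\Phi^{-1}(B)\cap E_i$ onto $(\Phi^{-1}(a)\cap E_i)\times B$ for all $i$.
\end{lemma}

\begin{proof}
Hardt's theorem \cite{Har}, \cite[Theorem 9.3.2]{BCR} partitions $\Phi(Q)$ into finitely many semialgebraic sets over which $\Phi$ is trivial compatibly with the $E_i$. Let $\Sigma$ be the union of their boundaries in $\R^n$. The complexity is bounded because the theorem can be applied once to the family of all such graphs, with the coefficients as additional base variables.
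\end{proof}

\section{The structure of the regularization path}\label{sec:structure}

Let $f$ and $g$ be $PC^s$, $s\ge3$, with selection functions $f_i$ and $g_j$. For $a\in\R^n$ put $f^a(x)=f(x)-a^\top x$ and
\[
\Lambda(a):=\{(x,\lambda)\in\R^n\times[0,\infty):0\in\partial(f^a+\lambda g)(x)\},\qquad R_c(a):=\pr_x(\Lambda(a)).
\]
Thus $R_c(a)$ is the critical regularization path of \cite{GBP} for $f^a$ and $g$. Throughout this section $f$ and $g$ are regular. Then $\Lambda(a)$ is the closed set given by $a\in\partial f(x)+\lambda\,\partial g(x)$.

We first prove a criterion for level sets to be manifolds. We then verify it for a map whose level sets are affine copies of the sets $\Lambda(a)$.

\subsection{The structure of level sets}

Fix a compact box $Q_0\subseteq\R^{n+1}$ with nonempty interior. Halving all edges of a box produces its $2^{n+1}$ closed \emph{children}. A box $Q$ obtained from $Q_0$ in $j$ such steps is called \emph{dyadic} of \emph{size} $\rho_Q=2^{-j}$, and its parent is denoted by $\hat Q$. Constants $C$ may change from line to line, but never depend on $Q$.

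\begin{proposition}\label{prop:level}
Let $F:Q_0\to\R^n$ be Lipschitz and $t\in(0,1]$. Suppose that for every dyadic $Q$ there are $\eps_Q>0$ and a continuous semialgebraic map $F_Q:Q\to\R^n$, of complexity bounded independently of $Q$, such that
\begin{itemize}
\item[(i)] $\|F-F_Q\|\le\eps_Q$ on $Q$,
\item[(ii)] $\eps_Q\le\eps_{\hat Q}/2$ for $Q\neq Q_0$,
\item[(iii)] $\sum_Q\eps_Q^{\,t}\rho_Q^{\,n-1}<\infty$.
\end{itemize}
Then for $\mathcal H^{n-1+t}$-almost every $a$, the set $F^{-1}(a)$ is a compact topological one-manifold with boundary $F^{-1}(a)\cap\bd Q_0$.
\end{proposition}

\begin{proof}
\emph{Step 1: Choice of $a$.} For $Q\ne Q_0$, let $\Sigma_Q$ be given by Lemma \ref{lem:hardt} for $F_Q$ and for the children of $Q$ together with all their faces. By (ii) we have $\eps_{\hat Q}\le C\rho_Q$, so $\Sigma_Q\subseteq F_Q(Q)$ has diameter at most $C\rho_Q$. By Lemma \ref{lem:cover}, the set
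\[
\mathcal N_Q:=\{a:\dist(a,\Sigma_Q)\le7\eps_{\hat Q}\}
\]
is covered by $C(\rho_Q/\eps_{\hat Q})^{n-1}$ balls of radius $8\eps_{\hat Q}$. Its Hausdorff content in dimension $n-1+t$ is therefore at most $C\eps_{\hat Q}^{\,t}\rho_Q^{\,n-1}$. By (iii) and the Borel--Cantelli lemma, $\mathcal H^{n-1+t}$-almost every $a$ lies in only finitely many $\mathcal N_Q$. Fix such an $a$ and put $X=F^{-1}(a)$. From now on we only consider boxes below a size for which $a\notin\mathcal N_Q$ always holds.

\emph{Step 2: Tubes and gates.} Let
\[
Y_Q:=F_Q^{-1}(a),\qquad T_Q:=\{\zeta\in Q:\|F_Q(\zeta)-a\|\le3\eps_Q\}\supseteq X\cap Q .
\]
Lemma \ref{lem:hardt} identifies $T_Q$ with $Y_Q\times B$, where $B$ is a closed $n$-ball, compatibly with the children and their faces. By comparing dimensions, $Y_Q$ is a finite graph, it meets the $n$-dimensional faces in finitely many points, and $T_Q$ misses all faces of lower dimension.

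Let $E$ be $Q$ or a child of $Q$. Then $(Y_Q\cap E)\times\interior B$ corresponds to a relatively open subset of $E$. Consider a point of degree $d$ in the graph $Y_Q\cap E$. If $d=0$, the product has nonzero local homology in degree $n$ there, which never happens in $E$. If $d\ge1$, its local homology in degree $n+1$ is $\mathbb Z^{d-1}$. Hence $d=2$ in $\interior E$ and $d=1$ on $\bd E$. So $Y_Q\cap E$ is a compact one-manifold with boundary $Y_Q\cap\bd E$.

We call the components of $T_Q\cap E$ the \emph{tubes} of $(Q,E)$, and the components of $T_Q\cap\bd E$ its \emph{gates}. A tube is either an arc times $B$, with exactly two gates, or a circle times $B$, with none.

\emph{Step 3: Passing to a child.} Let $Q'$ be a child of $Q$, let $E$ be $Q'$ or $\bd Q'$, and write $\eps=\eps_Q$. Since $\eps_{Q'}\le\eps/2$ and $\|F_Q-F_{Q'}\|\le3\eps/2$ on $Q'$,
\[
E\cap T_{Q'}\ \subseteq\ E\cap T_Q\ \subseteq\ E\cap\{\|F_{Q'}-a\|\le5\eps\}\ \subseteq\ E\cap\{\|F_Q-a\|\le7\eps\}.
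\]
Both maps are trivial over the ball of radius $7\eps$ around $a$. So the first set is a deformation retract of the third, and the second of the fourth. In homology, the middle inclusion is thus both surjective and injective. Consequently, the first inclusion induces isomorphisms in homology.

In particular, each tube of $(Q,Q')$ contains exactly one tube of $(Q',Q')$, and each gate of $(Q,Q')$ contains exactly one gate of $(Q',Q')$. In both cases the two sets contain the same points of $X$.

\emph{Step 4: Every gate contains exactly one point of $X$.} A gate of $(Q,Q)$ is also a gate of $(Q,Q')$ for some child $Q'$. So, starting from any gate, Step 3 yields a nested sequence of gates in smaller and smaller boxes, all containing the same points of $X$. Their intersection is a single point. It belongs to $X$ because $\|F-a\|\le4\eps_Q$ on $T_Q$.

\emph{Step 5: Tubes with two gates.} If $Z$ is a tube of $(Q,Q)$ with two gates, we call $X\cap Z$ a \emph{link}. Its \emph{ends} are the two distinct points of $X$ in the gates. We show that a link is an arc between its ends.

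Cut the arc of $Y_Q$ belonging to $Z$ at its finitely many points on boundaries of children. By Step 2, each resulting subarc is a component of $Y_Q\cap Q'$ for some child $Q'$. So $Z=Z_1\cup\dots\cup Z_m$, where each $Z_i$ is a tube of some $(Q,Q')$. Consecutive $Z_i$ meet exactly in a common gate, and all other pairs are disjoint. By Step 3, $Z_i$ contains exactly one tube of $(Q',Q')$, and that tube has a gate inside each gate of $Z_i$. By Step 4, $X\cap Z$ is therefore a \emph{chain} of links of the next size. By this we mean that consecutive links meet exactly in a common end, all other pairs are disjoint, and the two outer ends are the ends of $X\cap Z$.

Iterating gives successively finer chains whose links have diameters tending to zero. Subdivide $[0,1]$ in the same pattern, always splitting an interval into equal parts. Every link has two distinct ends, so it is eventually split into at least two links. Hence the lengths of the intervals tend to zero as well. At every stage, two links meet if and only if the corresponding intervals meet. Matching the intersections of nested sequences therefore defines a continuous bijection $[0,1]\to X\cap Z$ that takes $0$ and $1$ to the ends.

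\emph{Step 6: Tubes without gates.} Let $Z$ be a tube of $(Q,Q)$ without gates. If its circle meets the boundary of a child, it does so in at least two points by Step 2. As in Step 5, $X\cap Z$ is then a closed chain of links, and hence a circle. Otherwise $Z$ lies in the interior of a child $Q'$. By Step 3 it contains a tube $Z'$ of $(Q',Q')$ without gates, such that $X\cap Z'=X\cap Z$ and $H_1(Z')\to H_1(Z)\cong\mathbb Z$ is an isomorphism.

The second alternative cannot repeat forever. If it did, the tubes would shrink to a point $\zeta\in X\cap\interior Q$. Since $\|F_Q(\zeta)-a\|<3\eps_Q$, a ball around $\zeta$ lies in $Z$. The small tubes would lie in this ball and could not generate $H_1(Z)$. So $X\cap Z$ is a circle.

Thus $X\cap Q$ is a finite disjoint union of circles in $\interior Q$ and of arcs that meet $\bd Q$ exactly in their ends. These ends lie in the relative interiors of $n$-dimensional faces. Among the boxes of one fixed small size, such an end belongs to two boxes if it lies in $\interior Q_0$, and to one box otherwise. This proves the claim.
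\end{proof}

\subsection{The structure of the proximal map}\label{sec:prox}

Fix $N\in\N$. To study $\Lambda(a)$ where $\|x\|<N$ and $\lambda<N$, we may multiply $f$, $g$ and their selection functions by a smooth cutoff $\chi\ge0$ that equals one for $\|x\|\le N$. So in this subsection all selection functions have compact support. By Lemma \ref{lem:convex}, there is $c_0>0$ such that $f+\frac{c_0}2\|\cdot\|^2$ and $g+\frac{c_0}2\|\cdot\|^2$ are convex. With $c=1+(1+N)c_0$, the function
\[
G_\lambda:=f+\lambda g+\tfrac c2\|\cdot\|^2
\]
is $1$-strongly convex for $\lambda\in[0,N]$. Let $u(z,\lambda)$ be the maximum of $z^\top x-G_\lambda(x)$ over $x$, and let $P(z,\lambda)$ be the maximizer. Then
\[
x=P(z,\lambda)\iff z\in\partial f(x)+\lambda\,\partial g(x)+cx .
\]
The map $P$ is $1$-Lipschitz in $z$. It is also Lipschitz in $\lambda$, because $x=P(z,\lambda)$ implies $x=P(z+(\lambda'-\lambda)\xi,\lambda')$ for some $\xi\in\partial g(x)$, and $\partial g$ is bounded. For $F(z,\lambda):=z-cP(z,\lambda)$ we obtain
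\begin{equation}\label{eq:minty}
(x,\lambda)\in\Lambda(a)\iff F(a+cx,\lambda)=a .
\end{equation}
We work on $Q_0=[-(1+c)N,(1+c)N]^n\times[0,N]$. The next lemma gives an error of order $\rho^{s/2}$ in the worst case, but of order $\rho^{s-1}$ on average.

\begin{lemma}\label{lem:approx}
For every dyadic $Q$ of size $\rho$ there are semialgebraic maps $P_Q:Q\to\R^n$ and $w_Q:Q\to[0,\infty)$, of complexity bounded independently of $Q$, such that $P_Q$ is continuous and
\[
\|P-P_Q\|\le\min\{w_Q,\,C\rho^{s/2}\}\ \text{ on }Q,\qquad \frac1{\operatorname{vol}Q}\int_Qw_Q\le C\rho^{s-1}.
\]
\end{lemma}

\begin{proof}
Let $B$ be a closed ball of radius $C\rho$ containing $P(Q)$. Let $p_i$ and $q_j$ be the Taylor polynomials of degree $r$ of $f_i$ and $g_j$ at its center. On $B$ they approximate the values within $\delta:=C\rho^s$ and the gradients within $\delta/\rho$.

\emph{Construction of $P_Q$.} The graph of $f$ does not meet
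\[
W=\{(x,y)\in B\times\R:|y-p_i(x)|>\delta\text{ for all }i\}.
\]
So $W^+=\{(x,y)\in W:y>f(x)\}$ is a union of components of $W$, and hence semialgebraic of bounded complexity. The function $\bar f(x)=\inf\{y:(x,y)\in W^+\}$ satisfies $f\le\bar f\le f+C\delta$, since each vertical line misses $W$ only in a set of length at most $C\delta$. Define $\tilde f$ by letting $\tilde f+\frac{c_0}2\|\cdot\|^2$ be the closed convex envelope of $\bar f+\frac{c_0}2\|\cdot\|^2$ on $B$. Then $\tilde f$ has bounded complexity. As $f+\frac{c_0}2\|\cdot\|^2$ is convex, $f\le\tilde f\le f+C\delta$.

Define $\tilde g$ in the same way, and put $\tilde G_\lambda=\tilde f+\lambda\tilde g+\frac c2\|\cdot\|^2$ on $B$. This function is lower semicontinuous, $1$-strongly convex and within $C\delta$ of $G_\lambda$. Let $\tilde u(z,\lambda)$ and $P_Q(z,\lambda)$ be the maximum and the maximizer of $z^\top x-\tilde G_\lambda(x)$ over $B$. Both have bounded complexity, $\nabla_z\tilde u=P_Q$, and $|u-\tilde u|\le C\delta$ on $Q$. If two $1$-strongly concave functions differ by at most $\eta$, their maximizers differ by at most $2\sqrt\eta$. This shows both that $P_Q$ is continuous and that $\|P-P_Q\|\le C\rho^{s/2}$.

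\emph{Construction of $w_Q$.} For $\nu=(i,j)$ put $\pi_\nu(x,\lambda)=p_i(x)+\lambda q_j(x)+\frac c2\|x\|^2$. For $(z,\lambda)\in Q$, let $\mathcal E(z,\lambda)$ be the compact set of pairs $(x,\beta)$, with $x\in B$ and $\beta=(\beta_\nu)$ a probability vector, such that
\begin{align}
\Big\|z-\sum_\nu\beta_\nu\nabla_x\pi_\nu(x,\lambda)\Big\|&\le C_1\delta/\rho,\label{eq:E1}\\
|z^\top x-\pi_\nu(x,\lambda)-\tilde u(z,\lambda)|&\le C_1\delta\qquad\text{whenever }\beta_\nu>0.\label{eq:E2}
\end{align}
For $x=P(z,\lambda)$, the vector $z$ is a convex combination of vectors $\nabla f_i(x)+\lambda\nabla g_j(x)+cx$ with $i,j$ active, by \eqref{eq:subdiff}. For these indices, $z^\top x-f_i(x)-\lambda g_j(x)-\frac c2\|x\|^2=u(z,\lambda)$. So if the constant $C_1$ is large enough, $\mathcal E(z,\lambda)$ contains a pair with $x=P(z,\lambda)$. Hence
\[
w_Q(z,\lambda):=\max\{\|x-P_Q(z,\lambda)\|:(x,\beta)\in\mathcal E(z,\lambda)\}\ge\|P(z,\lambda)-P_Q(z,\lambda)\| .
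\]

Let $(x,\beta)$ now denote the lexicographically smallest maximizer, as a function of $(z,\lambda)$. Put $v_\nu=z^\top x-\pi_\nu(x,\lambda)-\tilde u$ where $\beta_\nu>0$, and $v_\nu=0$ elsewhere. All these maps have bounded complexity. Off a null set they are $C^1$ and the support of $\beta$ is locally constant. There, the chain rule gives
\[
\sum_\nu\beta_\nu\nabla_zv_\nu=x-P_Q+(D_zx)^\top\Big(z-\sum_\nu\beta_\nu\nabla_x\pi_\nu(x,\lambda)\Big).
\]
By \eqref{eq:E1}, it follows that almost everywhere
\[
w_Q\le\sum_\nu\|\nabla_zv_\nu\|+C_1(\delta/\rho)\|D_zx\| .
\]
A semialgebraic function $v$ of bounded complexity has boundedly many intervals of monotonicity on each coordinate line. By Fubini's theorem, the mean of $\|\nabla v\|$ over $Q$ is thus at most $C\rho^{-1}(\sup v-\inf v)$. We have $|v_\nu|\le C_1\delta$ by \eqref{eq:E2}, and $x$ takes values in $B$. So the mean of $w_Q$ is at most $C\delta/\rho$.
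\end{proof}

On a given box, the approximation inherited from a larger box may be the better one. We therefore define
\[
e_Q:=\min_{Q^*\supseteq Q}\ \max_Q\|P-P_{Q^*}\|,
\]
where $Q^*$ runs through the dyadic boxes containing $Q$. Clearly,
\begin{equation}\label{eq:e}
e_Q\le C\rho_Q^{s/2}\qquad\text{and}\qquad e_{Q'}\le e_Q\ \text{ for }Q'\subseteq Q.
\end{equation}

\begin{lemma}\label{lem:mean}
For every $\tau\in(0,1)$, the mean of $e_Q^{1/(s-1)}$ over the dyadic boxes of size $\rho$ is at most $C_\tau\rho^\tau$.
\end{lemma}

\begin{proof}
Let $b>0$ be an upper bound for all $e_Q^{1/(s-1)}$. Fix $y\in(0,b]$ and call $Q$ \emph{bad} if $e_Q>y^{s-1}$. By \eqref{eq:e}, every dyadic box containing a bad box is bad.

Let $M$ be a power of two and let $Q$ have size $\sigma$. A bad subbox of size $\sigma/M$ meets $E=\{w_Q>y^{s-1}\}$, so it lies in $E$ or meets $\bd E$. By Lemma \ref{lem:approx} and Markov's inequality, the proportion of subboxes lying in $E$ is at most $C(\sigma/y)^{s-1}$. By Lemma \ref{lem:cover}, the proportion meeting $\bd E$ is at most $C/M$. Here $C$ depends on neither $M$ nor $y$. Fix $M\ge\max\{2,b\}$ with $2C/M\le M^{-\tau}$. Then, whenever $\sigma\le y/M$, the proportion of bad subboxes is at most $M^{-\tau}$.

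Suppose that $\rho\le y/M$, and let $l\ge0$ be the largest integer with $\rho M^l\le y/M$. We apply the estimate $l$ times, starting at size $\rho M^l\le1$ and subdividing only bad boxes. This shows that the proportion of bad boxes of size $\rho$ is at most
\[
M^{-\tau l}\le(M^2\rho/y)^\tau .
\]
For $\rho>y/M$ the bound $(M^2\rho/y)^\tau$ holds trivially. Integrating it over $y\in(0,b]$ completes the proof.
\end{proof}

\subsection{The structure of $\Lambda(a)$ and $R_c(a)$}

We return to the original functions and introduce the smooth curves that carry the path. The construction extends that of the map $h$ in \cite{GBP} to nonsmooth $f$.

Let $J=(J_1,J_2)$ be a pair of nonempty sets of indices of selection functions of $f$ and $g$, and put $d_J=|J_1|+|J_2|-2$. Let $V_J(x)$ be the matrix with columns
\[
(\nabla f_i(x),1,0),\ i\in J_1,\qquad(\nabla g_j(x),0,1),\ j\in J_2 .
\]
Let $M_J$ be the set of $x$ at which $V_J(x)$ is injective, all $f_i$ with $i\in J_1$ agree, and all $g_j$ with $j\in J_2$ agree. This is a $C^r$ submanifold of codimension $d_J$. Define
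\[
L_J(a):=\{(x,\lambda)\in M_J\times\R:(a,1,\lambda)\in\im V_J(x)\}.
\]

\begin{lemma}\label{lem:curves}
\begin{itemize}
\item[a)] If $(x,\lambda)\in\Lambda(a)$, then there is $J$ with $J_1\subseteq I_f^e(x)$, $J_2\subseteq I_g^e(x)$, $x\in M_J$ and $(a,1,\lambda)=V_J(x)\mu$ for some $\mu\ge0$.
\item[b)] For almost every $a$, each $L_J(a)$ is an embedded one-dimensional $C^{r-1}$ submanifold.
\end{itemize}
\end{lemma}

\begin{proof}
a) By \eqref{eq:subdiff}, $(a,1,\lambda)$ is a nonnegative combination of the columns with essentially active indices. By Carath\'eodory's theorem for cones, linearly independent columns suffice. If no column of $g$ is used, we add one with coefficient zero, which preserves independence.

b) The set $\{(x,\lambda,a):(x,\lambda)\in L_J(a)\}$ is an embedded $C^{r-1}$ affine bundle over $M_J$ of total dimension $(n-d_J)+(d_J+1)=n+1$. Since $r-1\ge2$, Sard's theorem applies to its projection onto $a$.
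\end{proof}

The lemma does not show how the relevant parts of these curves fit together. Indeed, it applies to Example \ref{ex:sharp} below, where the path is not locally connected. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $s>2+\sqrt2$ and $r=\lfloor s\rfloor$, and let $f,g:\R^n\to\R$ be regular $PC^s$ functions.
\begin{itemize}
\item[a)] For all $a$ outside a set of Hausdorff dimension at most
\[
n-1+\frac2s+\frac1{s-1}<n,
\]
the set $\Lambda(a)$ is a topological one-manifold with boundary $\Lambda(a)\cap\{\lambda=0\}$.
\end{itemize}
For almost every $a\in\R^n$, the following statements hold as well.
\begin{itemize}
\item[b)] $\Lambda(a)$ has locally finite length and lies in the union of the finitely many $C^{r-1}$ curves $L_J(a)$. It is a $C^{r-1}$ submanifold near every point of a dense, relatively open subset.
\item[c)] Let $U=\{x:0\notin\partial f^a(x),\ 0\notin\partial g(x)\}$. Then $R_c(a)\cap U$ is a topological one-manifold without boundary. It is also a $C^{r-1}$ submanifold near every point of a dense, relatively open subset.
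\item[d)] Suppose that all differences $f_i-f_{i'}$ and $g_j-g_{j'}$ are real analytic. Then every point of $\Lambda(a)$ has a neighborhood in $\Lambda(a)$ that consists of one or two compact $C^{r-1}$ arcs issuing from it, each lying in some $L_J(a)$. In particular, $\Lambda(a)$ is piecewise smooth with locally finitely many kinks.
\end{itemize}
\end{theorem}

\begin{proof}
a) The inequality $\frac2s+\frac1{s-1}<1$ is equivalent to $s^2-4s+2>0$, which holds for $s>2+\sqrt2$. Fix $t$ with $\frac2s+\frac1{s-1}<t\le1$, fix $N$, and use the setting of Section \ref{sec:prox}. Put
\[
\kappa=\frac1{t(s-1)}\in(0,1),\qquad\theta=(1-\kappa)\frac s2 .
\]
Then $t\theta=\big(t-\frac1{s-1}\big)\frac s2>1$, and in particular $\theta>1$. Let $F_Q(z,\lambda)=z-cP_{Q^*}(z,\lambda)$ on $Q$, where $Q^*$ attains the minimum in the definition of $e_Q$, and let
\[
\eps_Q=C_2\big(e_Q^{\,\kappa}\rho_Q^{\,\theta}+\rho_Q^{3/t}\big).
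\]
We check the assumptions of Proposition \ref{prop:level}. By \eqref{eq:e}, $e_Q=e_Q^\kappa e_Q^{1-\kappa}\le Ce_Q^\kappa\rho_Q^\theta$, so (i) holds for large $C_2$. The monotonicity in \eqref{eq:e} and $\theta>1$ give (ii). Choose $\tau<1$ with $t\theta+\tau>2$. There are $\rho^{-(n+1)}$ boxes of size $\rho$, so Lemma \ref{lem:mean} yields
\[
\sum_{\rho_Q=\rho}\eps_Q^{\,t}\rho^{n-1}\le C\rho^{-2}\big(\rho^{t\theta+\tau}+\rho^3\big).
\]
Summing over $\rho=2^{-j}$ gives (iii).

For $\|a\|<N$, the relation \eqref{eq:minty} identifies $\Lambda(a)\cap\{\|x\|<N,\ \lambda<N\}$ with a relatively open subset of $F^{-1}(a)\cap Q_0$. This subset meets $\bd Q_0$ exactly where $\lambda=0$. Taking the union of the exceptional sets over $N$, we obtain the manifold property for $\mathcal H^{n-1+t}$-almost every $a$. Since $t$ was arbitrary, a) follows.

b) By the coarea formula for the Lipschitz map $F$, the set $F^{-1}(a)\cap Q_0$ has finite length for almost every $a$. The covering is Lemma \ref{lem:curves}. It shows that every arc in $\Lambda(a)$ is covered by countably many compact $C^{r-1}$ arcs. By Baire's theorem, one of them contains a subarc of the given arc. By a), this subarc without its ends is open in $\Lambda(a)$, so it consists of smooth points.

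c) The set $U$ is open. Over a compact subset of $U$, the parameter $\lambda$ of a point of $\Lambda(a)$ is positive and bounded. So $\Lambda'=\Lambda(a)\cap(U\times\R)$ is a one-manifold without boundary, and $\pr_x:\Lambda'\to R_c(a)\cap U$ is proper. Since $\partial f(x)$ and $\partial g(x)$ are convex, each fiber is a compact segment, possibly a point.

Let $x^0\in R_c(a)\cap U$. Choose an arc $A\subseteq\Lambda'$ that contains the fiber of $x^0$ away from its ends. If the component containing $A$ is a circle, choose $A$ disjoint from some other fiber on this circle. Then every fiber meets $A$ in a connected set. Let $\gamma:[0,1]\to A$ be a homeomorphism, and let $\ell(y)$ be the length of $\pr_x\circ\gamma$ on $[0,y]$, which is finite by b). The function $\ell$ is continuous, and $\ell(y)=\ell(y')$ holds if and only if $\pr_x\gamma(y)=\pr_x\gamma(y')$. So $\pr_x(A)$ is homeomorphic to $[0,\ell(1)]$, and $x^0$ corresponds to an interior point. By properness, $\pr_x(A)$ is a neighborhood of $x^0$ in $R_c(a)$. This proves the manifold property.

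Each $\pr_x(L_J(a))$ is a countable union of compact $C^{r-1}$ arcs and compact $\mathcal H^1$-null sets. The latter come from the points where the derivative of the projection vanishes. A null set contains no arc, so the Baire argument from b) applies again.

d) We use a dimension count as in \cite{DIL}. Restrict all sets to $\|x\|<N$, and let ``definable'' refer to the o-minimal structure $\R_{\mathrm{an}}$ \cite{DM}. Partition the ball according to which equations $f_i=f_{i'}$ hold. By continuity, the active set of $f$ is constant on each of the finitely many components of the parts. So the sets $\{x:i\in I^e_f(x)\}$ are definable, and the same holds for $g$.

Let $\hat V_J$ be defined like $V_J$, with $f_i-f_1$ and $g_j-g_1$ in place of $f_i$ and $g_j$. It has the same kernel as $V_J$, so $M_J$ is definable. Consider the definable sets
\begin{align*}
\Gamma_J&=\{(x,\lambda,\xi):x\in M_J,\ J_1\subseteq I_f^e(x),\ J_2\subseteq I^e_g(x),\ (\xi,1,\lambda)\in\hat V_J(x)\,\R_{\ge0}^{d_J+2}\},\\
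D_J&=\{(x,\lambda,\xi):x\in\cl(M_J)\setminus M_J,\ (\xi,1,\lambda)\in\im\hat V_J(x)\},
\end{align*}
and put $\Gamma=\bigcup_J\Gamma_J$ and $\Psi(x,\lambda,\xi)=\xi+\nabla f_1(x)+\lambda\nabla g_1(x)$. By \eqref{eq:subdiff} and Lemma \ref{lem:curves} a), forgetting $\xi$ is a homeomorphism from $\Gamma\cap\Psi^{-1}(a)$ onto $\Lambda(a)$. We have $\dim\Gamma\le n+1$. The frontier $\cl(M_J)\setminus M_J$ has dimension at most $n-d_J-1$, and $\hat V_J$ is not injective on it. Hence
\[
\dim D_J\le(n-d_J-1)+d_J=n-1 .
\]

Take a finite $C^1$ stratification of $\Gamma$ that is compatible with the $\Gamma_J$ and satisfies the frontier condition. For almost every $a$, the set $\Psi^{-1}(a)$ misses all $D_J$ and all strata of dimension below $n$, and $a$ is a regular value of $\Psi$ on the strata of dimension $n$. The points of $\Lambda(a)$ that come from strata of dimension at most $n$ then form a closed discrete set.

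Let $A\subseteq\Lambda(a)$ be an arc that meets this set at most in its ends. The strata of dimension $n+1$ are open in $\Gamma$. So $A$ without its ends comes from a single stratum, hence from a single $\Gamma_J$, and it lies in $L_J(a)$. The coefficient vectors $\mu\ge0$ with $(\xi,1,\lambda)=\hat V_J(x)\mu$ have sum $1+\lambda$, so they remain bounded along $A$. Therefore an end of $A$ either lies in $L_J(a)$ or comes from $D_J$, and the latter was excluded. Thus $A\subseteq L_J(a)$ is a $C^{r-1}$ arc. Together with a), this proves d).
\end{proof}

\begin{remark}
For smooth $f$, the part of $L_J(a)$ with positive coefficients is locally the manifold $h^{-1}(0)$ of \cite{GBP}, after normalizing the multipliers to sum to one. Theorem \ref{thm:main} describes how these pieces are joined. Part d) needs no analyticity of $f$ in this case. The theorem does not replace the test in \cite{GBP} for one prescribed objective: it assumes regularity, more smoothness and a generic $a$. Section \ref{sec:examples} shows that the global conclusion needs all three.
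\end{remark}

\begin{remark}
For $PC^\infty$ data, the exceptional set in a) has dimension at most $n-1$. This is attained for $n=2$, $f(x)=x_1^2x_2+x_2^3/3$ and $g(x)=x_1$, where $\Lambda(a)$ is a single point with $\lambda>0$ for every $a=(a_1,0)$, $a_1>0$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Support vector machines and the exact penalty method}

The hinge loss is a maximum of affine functions, so all parts of Theorem \ref{thm:main} apply to support vector machines with arbitrary data. The degenerate data set in \cite[Section 4.1]{GBP} has a path with two-dimensional parts. This shows that an exceptional set of $a$ is unavoidable. By the theorem, these parts disappear for almost every $a$ without any change of the data points.

The exact penalty term $g=\sum_i\max\{c_i^1,0\}+\sum_j|c_j^2|$ is a maximum of its selection functions. So the theorem applies to all $C^4$ constraints, however degenerate. It also gives a global continuation property, in the spirit of the probability-one homotopies of \cite{CMY}.

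\begin{corollary}
In the setting of Theorem \ref{thm:main}, let $f$ be strongly convex, and suppose that $\xi^\top x\ge-C\|x\|$ for all $x$ and all $\xi\in\partial g(x)$. Then for almost every $a$, the component of $\Lambda(a)$ through the minimizer of $f^a$ at $\lambda=0$ is a simple curve of locally finite length along which $\lambda\to\infty$.
\end{corollary}

\begin{proof}
Multiplying $a\in\partial f(x)+\lambda\,\partial g(x)$ by $x$ shows that $\Lambda(a)\cap\{\lambda\le N\}$ is bounded, and hence compact. The manifold $\Lambda(a)$ has exactly one boundary point. Its component is therefore homeomorphic to $[0,\infty)$. Being closed, it eventually leaves every compact set.
\end{proof}

The growth condition holds for every Lipschitz $g$, and also for the nonconvex penalty term in the example of \cite[Section 4.2]{GBP}.

\subsection{Sharpness of the assumptions}

The following examples are in $\R^2$. Adding $\frac12\sum_{i\ge3}x_i^2$ to $f$ extends them to every $n\ge2$. The first one shows that the threshold $2+\sqrt2$ cannot be lowered, even for a quadratic objective and two selection functions.

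\begin{example}\label{ex:sharp}
Let $3<s<2+\sqrt2$. We construct a $C^s$ function $\phi$ such that for
\[
f(x)=-\tfrac12x_2^2,\qquad g(x)=x_1+\max\{0,\phi(x)\}
\]
and every $a$ with $a_1\ge1$, neither $\Lambda(a)$ nor $R_c(a)\cap U$ is locally connected.

\emph{Construction.} For small $\eta>0$ put
\[
\rho=\eta^{2/s},\qquad\sigma=\eta^{1/(s-1)},\qquad L=\sigma\rho/\eta .
\]
The exponent of $\eta$ in $L$ is $\frac2s+\frac1{s-1}-1>0$. Hence $\eta\ll\rho\ll\sigma\ll L\ll1$ as $\eta\to0$. Let $S$ be smooth and $1$-periodic with $S(y)=y$ for $|y|\le\frac14$. Let $\chi$ be smooth, supported in $(1,9)$ and equal to one on $[2,8]$. Define
\[
\omega(y)=\frac y4+\sin(2\pi y),\qquad\psi(x_1)=\eta\,\omega\Big(\frac{x_1}\rho\Big),\qquad
\phi_\eta(x)=\eta\sigma\,\chi\Big(\frac{x_1}L\Big)S\Big(\frac{x_2-\psi(x_1)}\sigma\Big).
\]
With $y(x)=(x_2-\eta x_1/(4\rho))/\sigma$ and $v(x)=\sin(2\pi x_1/\rho)$, we have
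\[
\phi_\eta=\eta\sigma\,\chi\Big(\frac{x_1}L\Big)S(y)\;-\;\eta^2\chi\Big(\frac{x_1}L\Big)\,v\int_0^1S'\Big(y-\vartheta\frac\eta\sigma v\Big)\,d\vartheta .
\]
For $j\le4$, the derivatives of order $j$ of the first term are $O(\eta\sigma^{1-j})=O(\sigma^{s-j})$. Those of the second term are $O(\eta^2\rho^{-j})=O(\rho^{s-j})$. So $\phi_\eta\to0$ in $C^3$. Interpolating between $j=3$ and $j=4$ in each term shows that the $(s-3)$-H\"older seminorm of $D^3\phi_\eta$ stays bounded. Choose $\eta_m\to0$ so fast that the strips $L_m\le x_1\le9L_m$ are disjoint. Then $\phi=\sum_m\phi_{\eta_m}$ is $C^s$.

\emph{An isolated piece in every strip.} Fix $a$ with $a_1\ge1$, put $b=-a_2$, and let $\eta=\eta_m$ with $m$ large. Let $\omega_0=\max_{[0,1/2]}\omega\in[1,\frac98]$. Choose integers $k$ and then $l$ with
\[
b-k\sigma\in\big[\tfrac34\sigma,\tfrac74\sigma\big],\qquad b\le k\sigma+\eta\big(\omega_0+\tfrac l4\big)<b+\tfrac\eta4 .
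\]
Then $l\rho$ is within $O(\rho)$ of $[3L,7L]$, so $I=[l\rho,(l+\frac12)\rho]$ lies in $(2L,8L)$. On $I$, the function $\bar\psi=\psi+k\sigma$ satisfies
\begin{equation}\label{eq:hump}
|\bar\psi-b|\le2\eta,\qquad b\le\max_I\bar\psi<b+\tfrac\eta4,\qquad\bar\psi<b\ \text{ at both ends of }I.
\end{equation}
Near the rectangle $D_m=I\times[b-\frac\eta2,b+\frac\eta2]$ we therefore have $\phi(x)=\eta(x_2-\bar\psi(x_1))$. For $x\in D_m$, the condition $(x,\lambda)\in\Lambda(a)$ reads
\[
\lambda=\frac{a_1}{1-\beta\eta\psi'(x_1)},\qquad x_2=b+\lambda\beta\eta ,
\]
for some $\beta\in[0,1]$, where $\beta=0$ if $\phi(x)<0$ and $\beta=1$ if $\phi(x)>0$. Since $\eta\psi'=O(\eta^2/\rho)\to0$, the value $\beta=1$ would give $x_2>b+\frac\eta2$. So every solution in $D_m$ satisfies $b\le x_2\le\bar\psi(x_1)$. By \eqref{eq:hump}, there is no solution on $\bd D_m$. On the other hand, there is a solution in $D_m$: take $x_2=b$, $\beta=0$ and $x_1$ a maximizer of $\bar\psi$ on $I$.

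Thus the part of $\Lambda(a)$ over $D_m$ is nonempty, open and closed in $\Lambda(a)$. As $m\to\infty$, these parts converge to the point $(x,\lambda)=((0,b),a_1)\in\Lambda(a)$, which belongs to none of them. So $\Lambda(a)$ is not locally connected there. The same argument applies to $R_c(a)$ at $(0,b)\in U$.
\end{example}

Next, ``topological'' cannot be replaced by ``piecewise smooth'' in Theorem \ref{thm:main} a) and c), even for convex $PC^\infty$ data.

\begin{example}
Let $\phi(y)=\eps e^{-1/y^2}\sin(1/y)$ with $\phi(0)=0$, where $\eps>0$ is so small that $|\phi''|\le1$. Put $\phi_+=\max\{0,\phi\}$ and
\[
f(x)=\tfrac12\|x\|^2,\qquad g(x)=x_1+x_2+\tfrac12x_1^2+\phi_+(x_1).
\]
Then $g$ is a maximum of two convex $C^\infty$ functions. For $a_1>0$ and small $|x_1|$, the set $\Lambda(a)$ is given by
\[
x_2=a_2-\lambda,\qquad\lambda=\frac{a_1-x_1}{1+x_1+\xi},\qquad\xi\in\partial\phi_+(x_1).
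\]
At each simple zero $x_1=1/(m\pi)$ of $\phi$ with $m$ large, the path contains a nondegenerate segment on which $x_1$ is constant. Between these zeros it is a graph over $x_1$ with bounded slope. So for every $a$ with $a_1>0$, both $\Lambda(a)$ and $R_c(a)$ have infinitely many corners, which accumulate at $x=(0,a_2-a_1)$.
\end{example}

Finally, regularity cannot be dropped, even for piecewise linear $g$.

\begin{example}
Let $f(x)=\frac12\|x\|^2$ and $g(x)=\big||x_1|-|x_2|\big|+x_1+x_2$. Then $\partial g(0)=[0,2]^2$, and $\partial g(y,y)$ contains the segment from $(2,0)$ to $(0,2)$ for every $y\in\R$. Let $a_1,a_2>0$ and $\lambda_0=(a_1+a_2)/2$. For all small $|y|$, the set $\Lambda(a)$ contains both $((0,0),\lambda_0+y)$ and $((y,y),\lambda_0-y)$. So two segments of $\Lambda(a)$ cross at $((0,0),\lambda_0)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For regular piecewise $C^s$ functions with $s>2+\sqrt2$, a generic linear term in the objective makes the whole critical regularization path a manifold, with no assumption on how the selection functions meet. Below this threshold the path can have infinitely many components near one point. Piecewise smoothness is a strictly stronger property, which holds generically for analytic selection functions but not for smooth ones. Three questions remain open here:
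\begin{itemize}
\item Does Theorem \ref{thm:main} a) hold for almost every $a$ at the endpoint $s=2+\sqrt2$?
\item Is the bound on the dimension of the exceptional set optimal for finite $s$?
\item Is there an analogue for several regularization parameters? Steps 4 to 6 in the proof of Proposition \ref{prop:level} use that the fibers are one-dimensional.
\end{itemize}

\end{document}
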